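# Polynomial-Time Design of Finite-Memory Strategies for Partially-Observed Markov Decision Problems, with the Best Possible Performance Ratio

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision-maker with M memory states must control a partially-observed Markov process having N internal states and discount rate β. Platzman showed that the memory can be restructured without lowering a bound on performance, but his designs are only locally optimal. We give a restructuring that carries a global guarantee. Call the largest loss of a strategy, over all initial state distributions, its regret. For fixed N, our algorithm returns a strategy whose regret is at most (1+γ)/(1−β) times that of the best randomized M-state strategy, up to a tolerance τ. It uses M memory states if N = 2, 4M if N = 3, and O(M log M) in general. The running time is polynomial in the input length, M, 1/(1−β), 1/γ and log(1/τ). With polynomially more memory, the ratio can be brought down to one. With the stated memory, we show that every ratio below 1/(1−β) is NP-hard to attain, for each N ≥ 2 and each rational β.

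---

The optimal strategy for a partially-observed Markov decision process (POMDP) may require infinite memory. Platzman [22] proposed that the decision-maker (DM) be confined to a randomized automaton with M states, and that M be raised in stages. His main result [22, Theorem 2 and Corollary 1] is that the memory space can be restructured so that a lower bound on performance does not decrease. If no improving action exists at any state distribution, the design is optimal [22, Theorem 3]. These results do not tell us how good an intermediate design is, or whether its memory is well spent.

A local optimum can be very poor. Let the system remain forever in one of two states, emit no information, and pay one unit whenever the DM names the state. Give the DM two memory states, both of which name state 1. No change of action can improve either memory state under both hypotheses, so this design is locally optimal in the sense of [22]. It earns nothing in state 2. Another design of the same size, with one memory state for each answer, is optimal from every initial distribution.

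Later work has followed three lines. The first improves the search. Hansen's policy iteration [10] converges to the optimum, but the automaton may grow far larger than necessary. Poupart and Boutilier [23], Amato, Bernstein and Zilberstein [1], and Grześ and Poupart [9] give better ways to find or to escape local optima. Meuleau et al. [17] use branch and bound, which may take exponential time.

The second line concerns complexity. Finding the best automaton of a given size is NP-hard [17, 25], and deterministic versions of the problem are hard even to approximate [15]. In these reductions the number of internal states grows with the input.

The third line approximates the value function or the state distribution. Grid and point-based methods [11, 14, 21] have additive error bounds; for fixed N, their guaranteed cost is a power of the reciprocal of the error. Closest to our aim are Dujardin, Dietterich and Chadès [7], who compress the output of a POMDP solver to a prescribed number of support hyperplanes with a performance guarantee, and Kutay, Eryilmaz and Shroff [13], who give separate lower and upper bounds on the loss due to limited memory. As far as we know, no earlier polynomial-time method is guaranteed to compete, on every problem with a given N, with the best automaton of a given size.

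This paper gives such a method and determines the best ratio that any such method can have. The main obstacle is that the best M-state strategy may have exponentially small regret, so that a grid fine enough to compete with it is exponentially large. We avoid the grid by showing that a small approximation to the value function can always be refined to a somewhat more accurate one of polynomial size. The refinement is then cut back to nearly minimal size, and the cycle is repeated.

Several tools are borrowed. The linear program that turns approximate values into a strategy is Platzman's. The rounding in Lemma 4 is that of Papadimitriou and Yannakakis [20] for approximate Pareto sets. Polytope approximation by hitting sets comes from [3, 4, 18], and is applied to Pareto sets in [5].

Section 1 defines the model, and Section 2 derives the bounds we need. The algorithm and the main theorem appear in Section 3. Section 4 shows that the ratio cannot be improved, and Section 5 contains concluding remarks.

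## 1. THE MODEL

### The POMDP

We follow the notation of [22] where possible. There are N ≥ 2 internal states, K decisions and L observations. The entry $P_{ij}(\ell|k)$ is the probability that decision k takes the system from state i to state j and produces observation ℓ. The expected rewards form column vectors $q(k)$, scaled to lie in $[0,1]^N$. The discount rate satisfies 0 < β < 1, and we write

$$H=(1-\beta)^{-1},\qquad\text{so that}\qquad H=1+\beta H. \tag{1.1}$$

State distributions are row vectors π in the simplex Π, and $\mathbf 1$ is a column of ones.

All input data are rational, and time is counted in bit operations. **Throughout, N is fixed.** The degree of a polynomial may depend on N, as may constants written $C_N$. Logarithms are to base 2.

### The Decision Strategy

An *action* $a=[k,m_1,\dots,m_L]$ consists of a decision and a next memory state for each observation. An M-state *strategy* φ chooses action a with probability $\phi^m_a$ when in memory state m.

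For a list $W=(w_1,\dots,w_M)$ of N-vectors, define

$$h_W(\pi)=\max_m \pi w_m,\qquad y_a(W)=q(k)+\beta\sum_{\ell}P(\ell|k)\,w_{m_\ell}. \tag{1.2}$$

Let Y(W) be the set of all $y_a(W)$. By (1.1), Y(W) lies in $[0,H]^N$ whenever W does.

The values of φ form the unique list $V(\phi)=(v_1,\dots,v_M)$ such that

$$v_m=\sum_a\phi^m_a\,y_a(V(\phi)),\qquad m=1,\dots,M. \tag{1.3}$$

The initial memory state is chosen after π is known, so φ achieves the performance $h_\phi(\pi)=h_{V(\phi)}(\pi)$.

### The Performance Measure

Let B be the Bellman operator of the POMDP, and let $v^*=Bv^*$ be the optimal infinite-memory value function. We use the standard facts [22, 24] that B is monotone and that, for any constant c,

$$B(f+c)=Bf+\beta c,\qquad Bh_W=h_{Y(W)},\qquad 0\le h_\phi\le v^*\le H. \tag{1.4}$$

The *regret* of φ, and the least regret available with M memory states, are

$$r(\phi)=\max_{\pi\in\Pi}\{v^*(\pi)-h_\phi(\pi)\},\qquad r_M=\min\{r(\phi)\mid \phi\text{ has } M\text{ states}\}. \tag{1.5}$$

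The minimum exists by compactness. It is nonincreasing in M, and it tends to zero because finite-horizon optimal strategies have finite memory.

The criterion in [22] is $J(\phi)=\min_\pi h_\phi(\pi)$, which is compared with $J^*=\min_\pi v^*(\pi)$. Clearly $J^*-J(\phi)\le r(\phi)$. Section 4 explains why the comparison among M-state strategies is made in terms of r.

## 2. PERFORMANCE BOUNDS

### Efficient Strategies

Let $x_-(\phi,W)$ be the smallest entry of the vectors $\sum_a\phi^m_a y_a(W)-w_m$, m = 1,…,M. MacQueen's bound [16], in the form [22, (2.1) and (2.4)], states that

$$h_\phi\ge h_W+Hx_-(\phi,W),\qquad J(\phi)\ge J_-(\phi,W):=\min_\pi h_W(\pi)+Hx_-(\phi,W). \tag{2.1}$$

The quantity $J_-$ is the one that Platzman's restructuring never decreases. He calls φ *W-efficient* if each $\phi^m$ is an optimal basic solution of the linear program (LP)

$$\max\Big\{z \;\Big|\; w_m+z\mathbf 1\le\sum_a\phi^m_a y_a(W),\quad \sum_a\phi^m_a=1,\quad \phi^m\ge0\Big\}. \tag{2.2}$$

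Our first lemma restates [22, Proposition 2 and (2.25)] for an arbitrary set of columns.

**Lemma 1 (Duality).** Let X be a finite set of N-vectors, and let w be an N-vector. The largest z for which $w+z\mathbf 1$ is dominated by a mixture of elements of X is $\min_\pi\{h_X(\pi)-\pi w\}$. It is attained by a mixture of at most N elements.

*Proof.* The first assertion is the minimax theorem. The corresponding LP has N+1 rows, and the free variable z may be kept in the basis, which leaves at most N positive weights. □

We shall use the fact that polynomially many rational hyperplanes divide Π into polynomially many faces, and that a point in each face can be found in polynomial time. The next lemma is a familiar consequence; see [8].

**Lemma 2 (Value Iteration).** Given W, we can compute in polynomial time a set $Y^\circ(W)\subseteq Y(W)$, together with the corresponding actions, such that $h_{Y^\circ(W)}=Bh_W$. We can also compute a W-efficient strategy in polynomial time.

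*Proof.* Divide Π by the hyperplanes $\pi P(\ell|k)(w_m-w_n)=0$. On each face, and for each k and ℓ, a single index $m_\ell$ maximizes $\pi P(\ell|k)w_m$. Retain the resulting K actions for each face. They include a maximizer of $\pi y_a(W)$ for every π. By Lemma 1, restricting (2.2) to these columns does not change its optimal value. □

### Approximants

**Definition 1.** A finite set $W\subseteq[0,H]^N$ is a *δ-approximant* if $v^*-\delta\le h_W\le v^*$ on Π.

**Lemma 3 (Realization).** If W is a δ-approximant and φ is W-efficient, then $r(\phi)\le H\delta$ and $J_-(\phi,W)\ge J^*-H\delta$.

*Proof.* By (1.4), $h_{Y(W)}=Bh_W\ge v^*-\beta\delta\ge h_W-\beta\delta$. Lemma 1 gives $x_-(\phi,W)\ge-\beta\delta$. Both assertions follow from (2.1), since δ + βHδ = Hδ. □

### A Bound on the Size of Better Approximants

The next result is the key to the running time. It says that any envelope lying between $h_W$ and $v^*$ has a short approximate description. Apart from a logarithm, the length depends only on |W| and on the *ratio* of the old accuracy to the new.

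**Lemma 4 (Thinning).** Let W be a δ-approximant, and let 0 < κ ≤ δ ≤ H. Let $Z\subseteq[0,H]^N$ be a finite set with $h_W\le h_Z\le v^*$. Then there is a subset $Z'\subseteq Z$ such that $h_{Z'}\ge h_Z-\kappa$ and

$$|Z'|\le C_N\,|W|^{\lfloor N/2\rfloor}\Big[\frac{\delta}{\kappa}\log\frac{2H}{\kappa}\Big]^{N-1}. \tag{2.3}$$

It can be found in time polynomial in δ/κ and the length of the data.

*Proof.* The polytope $\{(\pi,z)\mid \pi\in\Pi,\ h_W(\pi)\le z\le H+1\}$ has dimension N and at most |W|+N+1 facets. By the upper bound theorem for flags [2], an N-polytope with n facets has at most $C_Nn^{\lfloor N/2\rfloor}$ maximal chains of faces. These chains index the simplices in the barycentric subdivision of its boundary. Project onto Π those simplices that lie in the graph of $h_W$. We obtain, in polynomial time, at most $C_N|W|^{\lfloor N/2\rfloor}$ simplices that cover Π and on each of which $h_W$ is affine.

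Fix one such simplex, with vertices $p_1,\dots,p_N$. For $x\in Z$ define the costs

$$c_i(x)=h_W(p_i)+\delta-p_ix,\qquad i=1,\dots,N.$$

They lie in [0, 2H], because $0\le p_ix\le v^*(p_i)\le h_W(p_i)+\delta\le 2H$. At a point $\pi=\sum_i\lambda_ip_i$ of the simplex,

$$\pi x=h_W(\pi)+\delta-\sum_i\lambda_ic_i(x). \tag{2.4}$$

Put t = κ/(2δ), and cut [0, 2H] at the points $(\kappa/2)(1+t)^n$, n = 0, 1, …. This produces $O(t^{-1}\log(2H/\kappa))$ intervals. Group the elements of Z according to the intervals that contain $c_1,\dots,c_{N-1}$. From each group, retain one element for which $c_N$ is least. Let Z′ consist of the elements retained for all the simplices. Then (2.3) holds.

Now let x attain $h_Z(\pi)$ at a point π of the simplex. Since $h_Z\ge h_W$, (2.4) gives $\sum_i\lambda_ic_i(x)\le\delta$. The element x′ retained from the group of x satisfies $c_i(x')\le(1+t)c_i(x)+\kappa/2$ for every i. By (2.4) again,

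$$\pi x-\pi x'\le t\delta+\kappa/2=\kappa. \qquad\square$$

## 3. THE DESIGN ALGORITHM

The algorithm alternates two operations on an approximant:

- Refine it, gaining accuracy at the price of a polynomial increase in size.
- Reduce it, giving back part of that accuracy to reach nearly minimal size.

Neither operation requires knowledge of $v^*$.

### The Procedure to Refine W

REFINEMENT PROCEDURE (GIVEN A δ-APPROXIMANT W AND 0 < σ ≤ δ ≤ H):

1. Set κ ← σ/(4H) and X ← W.
2. Set $Z\leftarrow W\cup Y^\circ(X)$.
3. Obtain Z′ from Lemma 4, applied to W, δ, κ and Z.
4. Round every entry in Z′ down to a multiple of κ, and call the resulting set X.
5. Return to step 2, until $\lceil H\rceil\lceil\log(2\delta/\sigma)\rceil$ passes have been made.

**Lemma 5.** The final X is a σ-approximant whose size satisfies (2.3). The time is polynomial in H, δ/σ and the length of the data.

*Proof.* Suppose that X is a d-approximant at the start of a pass. Initially this is so with d = δ. By (1.4),

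$$v^*-\beta d\le h_{Y^\circ(X)}\le v^*.$$

Hence Z meets the hypotheses of Lemma 4. Steps 3 and 4 cannot raise the envelope, and each lowers it by at most κ. Thus the new X is a (βd + 2κ)-approximant.

After n passes, the error is at most $\beta^n\delta+2\kappa H\le 2^{-n/H}\delta+\sigma/2$. This is at most σ for the stated n. In every pass, (2.3) bounds the number of vectors in X, and step 4 bounds the lengths of their entries. The time bound now follows from Lemmas 2 and 4. □

### The Procedure to Reduce the Memory Space

This step solves an approximate form of the state reduction problem raised in [22, Section 4]. A *hitting set* for a family of sets is a set that meets each of them. Suppose that the family is given explicitly, and that its smallest hitting set has n elements. We use two known results.

- If the family has VC-dimension at most a fixed d, a hitting set of size O(dn log(dn)) can be found in deterministic polynomial time (Brönnimann and Goodrich [3]).
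- If the family is cut from a finite set of points in $\mathbb R^3$ by half-spaces, a hitting set within any fixed factor greater than one of n can be found in polynomial time (Mustafa and Ray [19]). We take the factor 4/3.

For a sufficiently large absolute constant C, taken to be an integer, define

$$\Gamma_2(M)=M,\qquad \Gamma_3(M)=4M,\qquad \Gamma_N(M)=CN^2M\lceil\log NM\rceil\quad(N\ge4). \tag{3.1}$$

**Lemma 6 (Reduction).** Given a σ-approximant X, with σ > 0, and a number ε > 0, we can compute in polynomial time an (ε+3σ)-approximant W′ with the following property: if $r_M\le\varepsilon$, then $|W'|\le\Gamma_N(M)$.

*Proof.* Suppose that an M-state strategy has regret at most ε, and let $v_1,\dots,v_M$ be its values. For every π we have $\pi v_m-\sigma\le v^*(\pi)-\sigma\le h_X(\pi)$. By Lemma 1, $v_m-\sigma\mathbf 1$ is dominated by a mixture $\bar x_m$ of at most N elements of X. Therefore

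$$\max_m\pi\bar x_m\ \ge\ v^*(\pi)-\varepsilon-\sigma\ \ge\ h_X(\pi)-\varepsilon-\sigma,\qquad \pi\in\Pi. \tag{3.2}$$

The vectors $\bar x_m$ are used only to bound |W′|. In both cases below, W′ lies in the convex hull of X, so that $W'\subseteq[0,H]^N$ and $h_{W'}\le v^*$.

*Case N ≥ 3.* Consider the nonempty sets

$$S_\pi=\{x\in X\mid \pi x\ge h_X(\pi)-\varepsilon-\sigma\},\qquad\pi\in\Pi.$$

Each is determined by the signs of $\pi(x-x')+\varepsilon+\sigma$ for $x,x'\in X$. Hence the distinct sets can be listed in polynomial time. Each is cut from X by a half-space of $\mathbb R^N$, so the VC-dimension is at most N+1.

Let W′ be the hitting set supplied by [19] if N = 3, and by [3] otherwise. Then $h_{W'}\ge h_X-\varepsilon-\sigma\ge v^*-\varepsilon-2\sigma$. By (3.2), the at most NM elements occurring in the mixtures $\bar x_m$ form a hitting set. Thus $|W'|\le\Gamma_N(M)$.

*Case N = 2.* Here we use the greedy method familiar from curve fitting [12]. Identify Π with [0,1], and take a grid of spacing $1/\lceil 2H/\sigma\rceil$. The grid is never listed explicitly. Call an interval with endpoints on the grid *admissible* if some mixture x of elements of X satisfies

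$$\pi x-h_X(\pi)\ge-\varepsilon-2\sigma \tag{3.3}$$

at both endpoints. This can be tested by an LP. The left side of (3.3) is concave in π, so (3.3) then holds throughout the interval, and its grid subintervals are admissible too.

Starting at 0, find by bisection the longest admissible interval that begins at the current point. Add its vector x to W′, move to its right endpoint, and repeat until 1 is reached. This greedy rule gives a cover of [0,1] by the least possible number of admissible intervals.

By (3.2), the intervals $\{\pi\mid\pi\bar x_m-h_X(\pi)\ge-\varepsilon-\sigma\}$ cover [0,1]. The function $\pi\bar x_m-h_X(\pi)$ has Lipschitz constant 2H. Hence each nonempty one of these intervals becomes admissible when extended outward to the grid, and $|W'|\le M$.

The same argument applies with the elements of X in place of the $\bar x_m$. So the greedy rule ends within |X| steps, whatever the value of $r_M$. Finally, (3.3) gives $h_{W'}\ge v^*-\varepsilon-3\sigma$. □

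### Consolidation of Results

DESIGN ALGORITHM (GIVEN M AND RATIONAL γ, τ ∈ (0,1]):

1. Set θ ← 1 + γ/3, δ ← H and W ← {0}.
2. If δ ≤ τ, go to step 6.
3. Set ε ← δ/θ² and σ ← (δ/θ − ε)/3. Refine W to a σ-approximant X.
4. Reduce X to W′ by Lemma 6. If $|W'|>\Gamma_N(M)$, go to step 6.
5. Set W ← W′ and δ ← δ/θ, and return to step 2.
6. Output W and a W-efficient strategy φ.

**Theorem 1.** For every POMDP with N internal states, the design algorithm returns a W-efficient strategy φ with at most $\Gamma_N(M)$ memory states such that

$$\max\{\,r(\phi),\ J^*-J_-(\phi,W)\,\}\ \le\ \frac{1+\gamma}{1-\beta}\,\max\{r_M,\tau\}. \tag{3.4}$$

Its running time is polynomial in M, H, 1/γ and the length of the input, with τ written in binary.

*Proof.* Whenever step 2 is reached, W is a δ-approximant with at most $\Gamma_N(M)$ elements. This holds initially by (1.4). It is preserved by Lemmas 5 and 6, because ε + 3σ = δ/θ.

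If the algorithm leaves the loop at step 2, then δ ≤ τ. If it leaves at step 4, then $r_M>\varepsilon$ by Lemma 6, and so $\delta=\theta^2\varepsilon\le(1+\gamma)r_M$. In either case

$$\delta\le(1+\gamma)\max\{r_M,\tau\}. \tag{3.5}$$

Lemma 3 now gives (3.4).

The loop is executed $O(\gamma^{-1}\log(2H/\tau))$ times, so δ, ε and σ have polynomial length. In each execution $\delta/\sigma=9\theta^2/\gamma\le16/\gamma$ and $|W|\le\Gamma_N(M)$. By Lemma 5, X has polynomially many elements. Its entries are multiples of σ/(4H) lying in [0,H], so their lengths do not depend on those of the entries of W. Thus X, and with it W′, has length bounded by a single polynomial throughout the computation. The time bound follows from Lemmas 2, 5 and 6. □

*Remark.* An exit at step 4 certifies that every randomized M-state strategy has regret greater than ε. This is a bound on *constrained* performance, whereas the upper bound of [22] concerns unconstrained performance only.

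We can now attach a global guarantee to the conclusion of [22, Corollary 1].

**Corollary 1 (Memory Improvement).** Let $\phi_0$ be any rational $M_0$-state strategy, and let $W_0$ be any list of $M_0$ vectors. Given M, γ and τ, we can compute a list W′ and a W′-efficient strategy φ′, with at most $M_0+\Gamma_N(M)$ states, such that (φ′, W′) satisfies (3.4) and

$$J_-(\phi',W')\ge J_-(\phi_0,W_0),\qquad h_{\phi'}\ge h_{\phi_0}\ \text{ on }\Pi.$$

The time is as in Theorem 1, with $\phi_0$ counted as part of the input.

*Proof.* Take (φ, W) from Theorem 1. Solve (1.3) for $V(\phi_0)$ and V(φ), and let W′ be the concatenation of these lists. The strategy consisting of $\phi_0$ and φ side by side has $x_-=0$ with respect to W′. Hence a W′-efficient φ′ has $x_-\ge0$. By (2.1), $h_{\phi'}\ge h_{W'}=\max\{h_{\phi_0},h_\phi\}$, and

$$J_-(\phi',W')\ge\max\{J(\phi_0),J(\phi)\}\ge\max\{J_-(\phi_0,W_0),J_-(\phi,W)\}.\qquad\square$$

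Suppose that we begin with Theorem 1 at M = 1, and apply Corollary 1 at M = 2, 4, 8, …, with $\tau=2^{-M}$. The designs then improve monotonically and converge to the optimum. Each satisfies (3.4), and has at most $2\Gamma_N(M)$ states.

If more memory is available, the factor H can be removed.

**Theorem 2.** Within the time bound of Theorem 1, taken at γ = 1, we can compute a strategy φ with $r(\phi)\le\max\{r_M,\tau\}$ whose number of memory states is at most

$$C_N\,\Gamma_N(M)^{\lfloor N/2\rfloor}\,[H\log(2H/\tau)]^{N-1}.$$

*Proof.* Run the design algorithm with γ = 1. Its final W is a δ-approximant, and $3\tau/4\le\delta\le2\max\{r_M,\tau\}$ by step 2 and (3.5). Refine W to a δ/(4H)-approximant X. Then apply Lemma 4 to Z = W ∪ X with κ = δ/(4H). The result is a δ/(2H)-approximant of the stated size. By Lemma 3, its efficient strategy has regret at most δ/2. □

*Remark.* We may double M until the final δ is at most 2τ. In this way a strategy of regret at most τ is found in time polynomial in H, the input length, and the size of the *smallest* strategy having that regret.

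## 4. THE BEST POSSIBLE RATIO

The factor H in (3.4) enters through Lemma 3, where the DM may incur the approximation error afresh at every step. One might hope to avoid it by a better choice of W. The next theorem shows that this cannot be done in polynomial time unless P = NP.

**Theorem 3.** Fix N ≥ 2, a rational β ∈ (0,1), and constants c > 0 and 1 ≤ ρ < 1/(1−β). Let $M^+=M$ if N = 2, and $M^+=\lfloor M(\log M)^c\rfloor$ if N ≥ 3. Given a POMDP with these values of N and β, an integer M ≥ 2 in unary, and a rational ε ∈ (0,1], it is NP-hard to distinguish between

- (a) $r_M\le\varepsilon$, and
- (b) $r_{M^+}>\rho\varepsilon$.

For N ≥ 3, this remains true under the further promise that some M-state strategy has $J(\phi)=J^*$ in case (a), and that every $M^+$-state strategy has $J(\phi)\le J^*-\beta^2\varepsilon$ in case (b).

The appendix contains the proof.

In the problems constructed there, $v^*$ is an explicit maximum of polynomially many linear functions. The regret of a given strategy can therefore be computed from (1.3) by linear programming. An algorithm satisfying Theorem 1 with ρ in place of (1+γ)/(1−β), run at τ = ε, would distinguish (a) from (b), since $\Gamma_N(M)\le M^+$ for c = 2 and large M. Thus, unless P = NP, **1/(1−β) is the exact threshold for the ratio in Theorem 1**, for every N ≥ 2 and every rational β.

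The last assertion of the theorem explains our use of regret. If N ≥ 3 and strategies were compared through $J^*-J(\phi)$ alone, then no constant ratio would be attainable in the same time and memory, unless P = NP.

## 5. CONCLUDING REMARKS

The algorithm keeps the main features of Platzman's approach. Each approximation is constructed from the preceding one, and the final strategy comes from his LP, so that it mixes at most N actions in any memory state. The new feature is that the size of each intermediate approximation is governed by the problem at hand. A problem that has a small, accurate automaton is solved quickly, however high the accuracy.

The results have definite limits. The degree of the polynomial grows with N, and we report no computational experience. The undiscounted case is not covered. For N ≥ 3, we do not know the least memory with which a ratio below 1/(1−β) can be attained in polynomial time. Theorems 2 and 3 place it, apart from logarithmic factors and powers of H, between M and $M^{\lfloor N/2\rfloor}$.

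## APPENDIX

### Proof of Theorem 3

**Label cover.** An instance consists of a bipartite multigraph with edge set E, a label set $\Sigma_u$ for each left vertex $u\in U=\{1,\dots,|U|\}$, and a label set Σ for the right vertices. Each edge e with left end u carries a map $F_e:\Sigma_u\to\Sigma$. A labeling *satisfies* e if $F_e$ sends the left label to the right label. The *value* of the instance is the largest fraction of edges that a labeling can satisfy.

Dinur and Steurer [6, Corollary 1.4 of the arXiv version] prove that, for every constant c′ > 0, it is NP-hard to decide whether an instance of size n, with at most n labels, has value 1 or value at most $(\log n)^{-c'}$.

Their formulation permits weights and partial maps. We remove these as follows. Replace an edge of probability p by ⌊2|E|p⌋ copies, which at most doubles the value. Delete isolated vertices, and delete each left label on which some incident map is undefined. Value 1 is preserved; in particular, an instance in which some $\Sigma_u$ becomes empty can be rejected at once. Taking c′ = c+1, we must distinguish value 1 from value at most

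$$\nu=2(\log n)^{-c-1}.$$

We may assume that n is large.

**The observations.** An observation is a triple $\ell=(e,e',b)\in E\times E\times\Sigma$. Number these triples 1,…,L. The *type* u(ℓ) is the left end of e′.

For $u\in U$ and $s\in\Sigma_u$, let $\mu_{u,s}$ be the following distribution on observations. Choose $e_0$ uniformly among the edges at u. Choose e uniformly among the edges that have the same right end as $e_0$. Choose e′ independently and uniformly from E. Put $b=F_{e_0}(s)$.

**The planes.** A *plane* is an affine function on Π. We identify it with the vector α for which its value at π is πα. Fix an integer Q ≥ 4 with H(1−2/Q) > ρ, and put $G=\lceil2LH\rceil Q^L$.

We construct a family of *ordinary* planes, each having a type in U. For each ℓ we also construct a *special* plane $\alpha_\ell$ of type u(ℓ), and a point $p_\ell\in\Pi$. Let f be the maximum of all these planes, and call f(π) − πα the *loss* of α at π. The following properties will hold.

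- (G1) Every special plane is at most 1 plus the maximum of the ordinary planes.
- (G2) At $p_\ell$, the plane $\alpha_\ell$ has loss 0, every other plane has loss at least 1 − 2/Q, and every plane of type other than u(ℓ) has loss at least G.
- (G3) If N = 2, there are 2L ordinary planes, and for each there is a point at which all other planes have loss at least G. If N ≥ 3, there are 2|U| ordinary planes.

In both cases z is a multiple of $\pi_2$, and we use the tangents to a parabola

$$A_i=G(2iz-i^2)=Gz^2-G(z-i)^2.$$

*Case N = 2.* Put $z=(4L+1)\pi_2$. The ordinary planes are $A_{4\ell-1}$ and $A_{4\ell+1}$, of type u(ℓ). Let

$$\alpha_\ell=1+\tfrac12(A_{4\ell-1}+A_{4\ell+1})=Gz^2-G(z-4\ell)^2-G+1,$$

and let $p_\ell$ be the point z = 4ℓ. Property (G1) is clear. Subtract $Gz^2$ from all values. At $p_\ell$, the plane $\alpha_\ell$ has value 1−G, the planes $A_{4\ell\pm1}$ have value −G, and all others have value at most −9G. This gives (G2). At z = 4ℓ±1, the plane $A_{4\ell\pm1}$ has value 0 and all others have value at most 1−2G ≤ −G. This gives (G3).

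*Case N ≥ 3.* Put $z=(8|U|+2)\pi_2$. The ordinary planes are $A_{4u-1}$ and $A_{4u+1}$, of type u. For u = u(ℓ), let

$$\alpha_\ell=A_{4u+1}+1-Q^{\ell}(z-4u)-Q^{L+1-\ell}\pi_3. \tag{A.1}$$

We have $A_{4u+1}-A_{4u-1}=4G(z-4u)$ and $Q^\ell\le G$. Hence $A_{4u+1}-Q^\ell(z-4u)$ is a mixture of the two ordinary planes of type u. So $\alpha_\ell\le1+\max\{A_{4u-1},A_{4u+1}\}$, which gives (G1).

Define $p_\ell$ by $z=4u+Q^{-\ell-1}$ and $\pi_3=Q^{\ell-L-2}$, with the remaining probability on state 1. This is possible because $\pi_2,\pi_3\le1/2$. At $p_\ell$:

- We have $\alpha_\ell=A_{4u+1}+1-2/Q$ and $A_{4u-1}\le A_{4u+1}$.
- Any other special plane $\alpha_{\ell'}$ of type u is at most $A_{4u+1}$. Indeed, both subtracted terms in (A.1) are positive; the first is at least 1 if ℓ′ > ℓ, and the second is at least 1 if ℓ′ < ℓ.
- Any plane of another type is at most $Gz^2-4G+1$, whereas $A_{4u+1}\ge Gz^2-G$.

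This gives (G2).

**The POMDP.** A decision is a pair k = (α, s), where α is a plane of some type u and $s\in\Sigma_u$. Put

$$P_{ij}(\ell|k)=\mu_{u,s}(\ell)\,(p_\ell)_j,\qquad q(k)=\alpha-\beta\Big[\sum_\ell\mu_{u,s}(\ell)f(p_\ell)\Big]\mathbf 1. \tag{A.2}$$

After observation ℓ the state distribution is $p_\ell$. Hence Bf = f, and so $v^*=f$. Let M be $|E|^2$ plus the number of ordinary planes. The entire construction has polynomial length.

We prove the theorem with ε = 1 for the rewards (A.2). Shifting the rewards and dividing them by their range then places them in [0,1]. This multiplies every difference of values by the same factor, which becomes ε.

**Value 1 implies (a).** Fix a labeling that satisfies all edges. Let s(u) be the label of u, and let b(e) be the label of the right end of e. Create one memory state for each ordinary plane, and one for each special plane $\alpha_{(e,e',b(e))}$. There are M states in all.

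The state belonging to a plane α of type u specifies the decision (α, s(u)). On observing (e, e′, b), it moves to the state belonging to $\alpha_{(e,e',b(e))}$. With probability one, b = b(e). Thus observation ℓ leads to the state of $\alpha_\ell$, and $p_\ell\alpha_\ell=f(p_\ell)$. By (A.2), the planes themselves solve (1.3). The regret is at most 1 by (G1).

**Value at most ν implies (b).** Let φ be any randomized strategy with $M^+$ states. Let $\xi^m(\alpha)$ be the probability that memory state m specifies a decision whose plane is α. Define

$$R(\ell)=\min\{H,\ f(p_\ell)-h_\phi(p_\ell)\},\qquad \psi(u)=\min_{s\in\Sigma_u}\sum_\ell\mu_{u,s}(\ell)R(\ell),\qquad \omega(\ell)=\max_m\xi^m(\alpha_\ell).$$

Both R and ψ take values in [0,H]. From (1.3), (A.2) and the inequality $p_\ell v_{m_\ell}\le h_\phi(p_\ell)$, we obtain

$$f(\pi)-\pi v_m\ \ge\ \sum_\alpha\xi^m(\alpha)\,\big[f(\pi)-\pi\alpha+\beta\psi(\text{type of }\alpha)\big] \tag{A.3}$$

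for all π and m. Apply this at $\pi=p_\ell$, with m attaining $h_\phi(p_\ell)$. By (G2) and the inequality G ≥ H = 1+βH,

$$R(\ell)\ \ge\ (1-2/Q)(1-\omega(\ell))+\beta\psi(u(\ell)). \tag{A.4}$$

The truncation in the definition of R does no harm, because the right side is at most H.

Now let u be the left end of a uniformly random edge. Let s(u) attain the minimum defining ψ(u), and draw ℓ = (e, e′, b) from $\mu_{u,s(u)}$. Then $e_0$ is uniform on E, the pair (e, e′) is uniform on E × E, and u(ℓ) has the same distribution as u. Put $\bar\psi=\mathbb E\,\psi(u)=\mathbb E\,R(\ell)$. Taking expectations in (A.4) gives

$$r(\phi)\ \ge\ \bar\psi\ \ge\ H(1-2/Q)\,(1-\mathbb E\,\omega(\ell)). \tag{A.5}$$

It remains to show that $\mathbb E\,\omega(\ell)$ is small. We first claim that

$$\sum_\ell\omega(\ell)\ \le\ \sum_m\sum_\ell\xi^m(\alpha_\ell)\ \le\ \Lambda|E|^2,\qquad\text{where }\Lambda=O((\log n)^c). \tag{A.6}$$

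If N ≥ 3, the double sum is at most $M^+$, and $M\le3|E|^2$. So we may take $\Lambda=3(\log M)^c$.

If N = 2, we may assume that r(φ) ≤ H, since otherwise r(φ) > ρ already. By (G3) and (A.3), each ordinary plane is then used by some memory state with probability at least 1 − H/G. The double sum is therefore at most $M-2L(1-H/G)\le|E|^2+1$, and we may take Λ = 2. This proves (A.6).

Let $\Omega(e,e')=\sum_b\omega(e,e',b)$ and $t=\sqrt{\Lambda/\nu}$. By (A.6) and Markov's inequality, $\Pr[\Omega>t]\le\Lambda/t$.

Label each left vertex u by s(u), and label each right vertex at random as follows. Draw an incident edge e and an edge e′ ∈ E, uniformly and independently. If Ω(e,e′) ≤ t, choose the label so that each b has probability at least ω(e,e′,b)/t. Otherwise choose it arbitrarily.

In the experiment that defines ℓ, the edge $e_0$ is independent of (e, e′) once its right end is given. Hence the random labeling satisfies an expected fraction of the edges that is at least $t^{-1}\mathbb E[\omega(\ell);\,\Omega\le t]$. This fraction cannot exceed ν. Since ω ≤ 1,

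$$\mathbb E\,\omega(\ell)\le\Lambda/t+t\nu=2\sqrt{\Lambda\nu}=O\big((\log n)^{-1/2}\big).$$

For large n, (A.5) now yields $r(\phi)\ge\bar\psi>\rho$, which is (b).

**The criterion J.** Let N ≥ 3, and let $\pi^\circ$ be concentrated on state 1, so that $z=\pi_3=0$ there. At $\pi^\circ$, the plane $A_3$ has value −9G, and every other plane has value at most −20G. Moreover $A_3\ge-9G$ throughout Π. Hence $J^*=f(\pi^\circ)=-9G$.

The strategy constructed for (a) satisfies $h_\phi\ge A_3$, so it has $J(\phi)=J^*$.

In case (b), every plane of type other than 1 has loss at least G ≥ H at $\pi^\circ$. Thus (A.3) gives

$$J^*-J(\phi)\ \ge\ f(\pi^\circ)-h_\phi(\pi^\circ)\ \ge\ \beta\psi(1).$$

Under every $\mu_{1,s}$ the edge e′ is uniform, so (A.4) gives $\psi(1)\ge\beta\bar\psi$. Therefore $J^*-J(\phi)\ge\beta^2\bar\psi\ge\beta^2$. □
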